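# How Much Can a First-Moving Intermediary Extract from Many Bidders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the seller-intermediary game of Liu, Rubinstein, Tas, Weinberg and Zhang, an intermediary who moves first must fix its auction before the seller chooses a price. The bidders see that price, however, so every bid carries information about it. We determine what this information is worth. With $n$ i.i.d. regular bidders and a seller who posts a price, the best truthful auction leaves the intermediary a worst-case fraction
$$1-(1+o(1))\left(\frac{8}{\pi^2\,n\ln n}\right)^{1/4}$$
of Myerson's optimal revenue. Deterministic auctions attain this bound, and randomized truthful auctions cannot beat it even for MHR distributions. The previous guarantee was $\frac1e(1-\frac1e)$, for i.i.d. MHR bidders only. A second-price auction that is cancelled unless enough bids meet the reserve already has a loss of the optimal order, and its guarantee survives if the seller may offer lotteries. A variant handles non-identical regular bidders whenever many of them share one distribution. Without such a group, the loss can stay constant.

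## 1 Introduction

A platform that controls access to a seller shares the bidders' payments with that seller. Liu et al. [LRT+26] model this as a game in which the seller prices an item and a monopolist intermediary auctions the right to buy it. Their results suggest that moving first is of limited use to the intermediary. With one regular bidder and deterministic mechanisms, its share of the optimal revenue can be arbitrarily small. With i.i.d. monotone hazard rate (MHR) bidders, they guarantee a share of $\frac1e(1-\frac1e)\approx0.23$.

These results leave one feature of the model unused. If the seller charges $p$, the right to buy is worth $(v_i-p)^+$ to bidder $i$. A price increase therefore shifts *all* positive bids, including those that have no chance of winning. The intermediary can commit to cancel the sale when the bids look too low.

In this work, we ask how much revenue the intermediary can secure by monitoring the seller through the bids. Monitoring has a cost, since bids are sometimes low by chance, and holding the seller to a lower price takes more cancellations. We resolve this tradeoff up to lower-order terms.

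### 1.1 Contributions

Bidders are independent and regular with finite means, and the intermediary's auction is truthful. Except in Section 3.3, the seller posts a price. We write $\rho_n=(n\ln n)^{-1/4}$.

#### 1.1.1 Quorum Auctions

A *quorum auction* is a second-price auction that sells only if at least $k$ bids meet the reserve. For i.i.d. bidders it guarantees a constant share for every $n\ge2$, so the one-bidder impossibility disappears with a second bidder. For large $n$ it guarantees a share of $1-4\rho_n$ using only the median of the distribution, even against a seller who offers lotteries. In contrast, ordinary second-price auctions with a reserve guarantee no constant share for any $n\geq2$. Neither does moving first guarantee one to the seller.

For non-identical bidders, a share of $1-O(\rho_N)$ is attainable whenever $N$ of them have a common distribution. These $N$ bidders may have tiny values and contribute almost nothing to the optimal revenue. Some such condition is needed: we give MHR instances of every size in which a constant fraction is lost.

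#### 1.1.2 The Optimal Loss

Our main result is that, for i.i.d. bidders, the optimal worst-case loss is $((8/\pi^2)^{1/4}+o(1))\rho_n$. The constant has a statistical origin. For a log-concave density with largest value $h$ and Fisher information $I$, under smoothness and moment conditions, the optimal loss is $((32/(h^2I))^{1/4}+o(1))\rho_n$. The worst case is the density $2\sin^2(\pi v)$ on $[0,1]$, whose shifts are the hardest to detect.

### 1.2 Related Work

The closest work is [LRT+26], from which we take the model. We know of no later improvement of its intermediary-first bounds. Aggarwal et al. [ABGP22] give guarantees for a seller who moves before the intermediaries, and Mazorra et al. [MPS26] study intermediaries that bidders can bypass. Lucier and Saxena [LS25] obtain a constant share for the leader of two sellers who compete for one buyer. Hendricks and Wiseman [HW22] find an optimal withholding rule that depends on losing bids, for a seller whose auction is followed by a rival's.

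Controlling an unobserved action by a statistical test is a classical idea in moral hazard [Hol79, Rad85]. Frick et al. [FII23] obtain exponential convergence to the first best with many signals and finitely many actions. Our seller can deviate by arbitrarily small amounts and can be punished only by destroying trade, and the rate is polynomial. It is also known that agents can inform one principal about another's mechanism [Yam10]. Our bidders report only their own willingness to pay.

The $\sin^2$ density is the classical minimizer of Fisher information on an interval [Hub74, Bic81], and our tangent statistic is modeled on its score function.

### 1.3 Discussion

In large markets the two Stackelberg orders are far from symmetric: the party that sees the bids can take almost everything by moving first. The convergence is slow, and for small $n$ we do not claim to improve the MHR constant of [LRT+26]. We also assume that bidders do not collude and that the seller cannot submit bids.

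The auction with the optimal constant relies on truthful reports from low bidders, who may be indifferent among them. The quorum auction asks less. All bids below its reserve are equivalent, and overbidding to complete the quorum risks winning at a loss.

### 1.4 Outline

Section 2 sets up the game. Section 3 analyzes quorum auctions, and Section 4 determines the optimal loss. Appendix A lists the standard tools, and Appendices B and C contain the deferred proofs.

## 2 Model

There are $n$ bidders with independent values $v_i\sim F_i$, and the distributions are public. Each $F_i$ is regular, has finite mean, and is not the point mass at zero. Let $\mathsf{OptRev}$ be Myerson's optimal revenue without an intermediary, and let $v_{(k)}$ be the $k$-th highest value.

We use the following form of regularity. Let $S$ satisfy $\Pr[S\ge s]=1/s$ for $s\ge1$. A regular value is $v=g(S)$, where $g:[1,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave. Concavity of $g$ is equivalent to concavity of the revenue curve $q\,g(1/q)$, and an atom at the top is allowed. With $g'$ the right derivative, the virtual value is $\phi(g(s))=g(s)-sg'(s)$. The median is $g(2)>0$, and concavity gives
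$$g'(s)\le g(s)/(s-1).\tag{1}$$

### 2.1 The Intermediary-First Game

The intermediary commits to a *truthful auction* for the exclusive right to deal with the seller. This is a measurable allocation rule $y(b)\in[0,1]^n$ with Myerson's payments. Each $y_i$ is nondecreasing in $b_i$ and vanishes at $b_i=0$, and $Y(b):=\sum_iy_i(b)\le1$.

The seller then posts a price $p\ge0$. By [LRT+26], this covers every deterministic seller mechanism. Bidders play their dominant strategies $b_i=(v_i-p)^+$, and the winner buys the item. Let $B(p)=\mathbf E[Y(b)]$ be the probability of sale. A *best response* maximizes $pB(p)$, and $\mathsf{IntRev}$ is the intermediary's expected revenue at that price.

The restriction to truthful auctions strengthens our guarantees, but it is an assumption of our impossibility results. It excludes equilibria in which bidders coordinate on announcing $p$ itself.

## 3 Quorum Auctions

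The *quorum auction* with quorum $k\ge2$ and reserve $r>0$ sells to the highest bidder, at the second-highest bid, if at least $k$ bids are at least $r$. Otherwise it does not sell. Ties are always broken by index. Proofs for this section are in Appendix B.

### 3.1 Best Response for the Seller

For $N$ independent copies of $S$ and $s>1$, define
$$H_{N,k}(s)=\Pr[S_{(k)}\ge s]=\Pr[\mathrm{Bin}(N,1/s)\ge k],\qquad m_{N,k}(s)=\frac{H_{N,k}(s)}{-H_{N,k}'(s)}=\frac{s\,H_{N,k}(s)}{k\Pr[\mathrm{Bin}(N,1/s)=k]}.$$

**Lemma 3.1.** *Consider $N$ i.i.d. bidders with values $g(S_i)$. Let $2\le k\le N$ and $s>1$. Let $a>0$ satisfy $a\ge g'(s)$ and $r:=g(s)-a\,m_{N,k}(s)>0$. Suppose a sale occurs exactly when at least $k$ of these bidders bid at least $r$. Then the seller has a unique best response $p^*$, and*
$$p^*\le a\,m_{N,k}(s),\qquad B(p^*)\ge H_{N,k}(s).$$

A quorum slightly below one half makes both the price and the probability of cancellation small.

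**Lemma 3.2.** *For every $c>0$ and all large $N$, there is $k\in[3,N]$ such that $H_{N,k}(2)\ge1-c\rho_N$ and both $m_{N,k}(2)$ and $m_{N-1,k-1}(2)$ are at most $3\rho_N/c$.*

### 3.2 Revenue Guarantees

#### 3.2.1 Identical Distributions

**Theorem 3.3.** *For $n\ge2$ i.i.d. regular bidders, some quorum auction has $\mathsf{IntRev}\ge\mathsf{OptRev}/72$. For $n$ above an absolute constant, a quorum auction that depends only on $n$ and the median has $\mathsf{IntRev}\ge(1-4\rho_n)\mathsf{OptRev}$.*

Competition alone does not have this effect.

**Theorem 3.4.** *Let $0<\varepsilon\le\frac12$, and let $n\ge2$ bidders have distribution $F(x)=1-x^{-1-\varepsilon}$ on $[1,\infty)$. Every anonymous posted price and every second-price auction with an anonymous reserve has $\mathsf{IntRev}\le4\varepsilon\,\mathsf{OptRev}$. A seller who moves first earns at most $\varepsilon\,\mathsf{OptRev}$.*

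#### 3.2.2 Non-Identical Distributions

The bidders who form the quorum need not be the ones who generate the revenue.

**Theorem 3.5.** *Suppose the bidders are regular and $N$ of them have the same distribution, where $N$ is above an absolute constant. Then some deterministic truthful auction has $\mathsf{IntRev}\ge(1-9\rho_N)\mathsf{OptRev}$.*

**Theorem 3.6.** *There is an absolute constant $c>0$ with the following property. For every $n$, if $v_i$ is exponential with rate $2^{i-1}$, then every truthful auction has $\mathsf{IntRev}\le(1-c)\mathsf{OptRev}$ at every best response.*

### 3.3 Randomized Mechanisms

The seller might try to evade a quorum with lotteries that charge high values much more than median values. Let it offer any finite menu of options $(\alpha_j,\beta_j)$, including $(0,0)$. Option $j$ delivers the item with probability $\alpha_j$ for a payment $\beta_j\ge0$. Bidders now bid $u(v_i)$, where $u(v)=\max_j(\alpha_jv-\beta_j)$, and break ties between options toward larger payments.

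**Theorem 3.7.** *For $n$ i.i.d. regular bidders, with $n$ above an absolute constant, there is a quorum auction depending only on $n$ and the median with the following property. If a menu leaves the intermediary less than $(1-4\rho_n)\mathsf{OptRev}$, then the seller strictly prefers some menu that leaves it at least that much.*

## 4 The Optimal Loss

For $n$ i.i.d. bidders with distribution $F$, let
$$\mathsf{Loss}_n(F)=1-\sup\ \mathsf{IntRev}/\mathsf{OptRev}.$$
The supremum is over all truthful auctions, including randomized ones, and all best responses to them.

**Theorem 4.1.** *As $n\to\infty$,*
$$\sup_{F\text{ regular}}\mathsf{Loss}_n(F)=(1+o(1))\left(\frac{8}{\pi^2\,n\ln n}\right)^{1/4}.$$
*The upper bound is attained by deterministic auctions, at every best response of the seller. The lower bound holds for the MHR density $2\sin^2(\pi v)$ on $[0,1]$.*

We also determine the loss for individual distributions.

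**Theorem 4.2.** *Let $F$ have a log-concave density $f$ that is absolutely continuous on $\mathbb R$ and whose support has maximum $h<\infty$. Suppose $\ell=f'/f$ satisfies $\mathbf E|\ell(v)|^\gamma<\infty$ for some $\gamma>5/2$, and let $I=\mathbf E[\ell(v)^2]$. Then*
$$\mathsf{Loss}_n(F)=(1+o(1))\left(\frac{32}{h^2I\,n\ln n}\right)^{1/4}.$$

For intuition, take $h=1$. If the seller charges $p$ and the sale is cancelled with probability $\delta$, the loss is about $p+\delta$. The seller stops raising its price when $d\delta/dp\approx1/p$. For $\delta=n^{-1/4+o(1)}$, the most sensitive test has $d\delta/dp\approx\delta\sqrt{In\ln n/2}$. This fixes the product $p\delta$, and the sum is smallest when $p=\delta$. The proofs are in Appendix C.

### 4.1 Score Auctions

Given a nondecreasing function $\psi$ and a threshold $\tau>\psi(0)$, the *score auction* sells to the highest bidder if $\frac1n\sum_i\psi(b_i)\ge\tau$, and otherwise does not sell. The winner pays her threshold bid. This auction is deterministic and truthful. Quorum auctions are the case where $\psi$ is a step function.

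**Lemma 4.3.** *For $n\geq2$ i.i.d. regular bidders and any seller price $p$, a score auction earns the intermediary at least $B(p)(1-\frac1n)\mathsf{OptRev}-p$.*

*Proof.* The winner pays at least $v_{(2)}-p$. Both $v_{(2)}$ and the indicator of a sale are nondecreasing in the values. Apply the Harris and Bulow–Klemperer inequalities from Appendix A. ∎

### 4.2 Best Response for the Seller

**Lemma 4.4.** *Fix constants $K,\sigma_0,p_0>0$ and a bounded, nondecreasing, Lipschitz function $\psi$. For a regular $F$, let $\mu(p)$ and $\sigma(p)$ be the mean and standard deviation of $\psi((v-p)^+)$. Suppose that $g(2)\le1$, that $\sigma(0)\ge\sigma_0$, and that*
$$\mu(p)-\mu(p')\ge K\sigma(0)(p'-p)\qquad\text{for }0\le p\le p'\le p_0.\tag{2}$$
*Let $t=(2/K^2)^{1/4}\rho_n$ and $\tau=\mu(t)$. For large $n$ the seller has a best response to the score auction, and every best response satisfies*
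$$p^*\le(1+o(1))t,\qquad1-B(p^*)\le(1+o(1))t.$$
*These statements are uniform in $F$.*

When $\mathsf{OptRev}\ge1-o(1)$, Lemmas 4.3 and 4.4 give
$$1-\mathsf{IntRev}/\mathsf{OptRev}\le(2+o(1))t=\big((32/K^2)^{1/4}+o(1)\big)\rho_n.\tag{3}$$

It remains to make $K$ large. For Theorem 4.2, we let $\psi$ approximate $-\ell$. For Theorem 4.1, we rescale the values and use $\psi(b)=\tan(\omega(b-\frac12))$ on $[0,1]$, with $\omega$ just below $\pi$. This function satisfies $\psi'=\omega(1+\psi^2)$. Hence, under *every* distribution on $[0,1]$, its mean slope is at least $2\omega$ times its standard deviation.

## A Preliminaries

**Revenue and virtual surplus [Mye81].** We have $\mathsf{OptRev}=\mathbf E[\max_i\phi_i(v_i)^+]$. For a fixed $p$, the two mechanisms together form a truthful mechanism in the values, so
$$\mathsf{IntRev}+pB(p)\le\mathbf E\Big[\sum_iy_i\phi_i(v_i)\Big].$$
Equality holds if no bidder could win with a value below her support while the others' values lie in theirs. The inequality implies
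$$\mathsf{OptRev}-\mathsf{IntRev}\ge pB(p)+\mathbf E\big[(1-Y(b))\max_i\phi_i(v_i)^+\big].\tag{4}$$

**Bulow–Klemperer [BK96].** For $n\ge2$ i.i.d. regular bidders, $\mathbf E[v_{(2)}]\ge(1-\frac1n)\mathsf{OptRev}$.

**Harris [Har60].** Two nondecreasing functions of independent random variables, one integrable and one bounded, have nonnegative covariance.

**Cramér's moderate deviation theorem** (see [FGL13] for uniform bounds). Fix $M,\sigma_0,C>0$, and let $\Phi$ be the standard normal CDF. Let $X_i$ be i.i.d. with $|X_i|\le M$, mean $\mu$ and standard deviation $\sigma\ge\sigma_0$. Uniformly over such laws and over $|z|\le C\sqrt{\ln n}$,
$$\Pr\Big[\sum_{i\le n}X_i<n\mu-z\sigma\sqrt n\Big]=(1+o(1))\,\Phi(-z).$$

## B Missing Proofs in Section 3

**Proof of Lemma 3.1.** We drop the subscripts $N,k$. Expanding the binomial tail gives
$$m(s)=\frac1k\sum_{j=0}^{N-k}\frac{\binom N{k+j}}{\binom Nk}\,\frac{s}{(s-1)^j}.$$
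The terms with $j\ge1$ are decreasing, so $m'\le1/k<1$ and $(mH)'=(m'-1)H<0$. Since $(1/H)'=1/(mH)$, the function $1/H$ is strictly convex. Comparing it with its tangent at $s$ gives
$$(m(s)+s'-s)\,H(s')<m(s)H(s)\qquad\text{for }s'>s.\tag{5}$$

The seller's revenue is $p\Pr[v_{(k)}\ge r+p]$. It is upper semicontinuous and tends to $0$ as $p\to\infty$, so a best response exists. The price $a\,m(s)$ earns at least $a\,m(s)H(s)>0$.

Write any higher price as $a(m(s)+s'-s)$ with $s'>s$. A sale then requires $g(S_{(k)})\ge g(s)+a(s'-s)$, and hence $S_{(k)}\ge s'$ by concavity. By (5), this price earns strictly less. So every best response has $p^*\le a\,m(s)$, and therefore $B(p^*)\ge H(s)$.

For uniqueness, suppose $p_1\ne p_2$ both earn the maximum $R>0$. Let $s_j=1/\Pr[v\ge r+p_j]$. Then $g(s_j)\ge r+p_j$ and $p_j=R/H(s_j)$, so $s_1\ne s_2$. Let $\bar p$ and $\bar s$ be the midpoints. Concavity of $g$ gives $B(\bar p)\ge H(\bar s)$, and strict convexity of $1/H$ gives $\bar p>R/H(\bar s)$. Thus $\bar p$ earns more than $R$, a contradiction. ∎

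**Proof of Lemma 3.2.** Let $X\sim\mathrm{Bin}(N,\frac12)$, and take the largest $k$ with $\Pr[X<k]\le c\rho_N$. Since $c\rho_N=N^{-1/4+o(1)}$, Cramér's theorem gives
$$N-2k=(1+o(1))\sqrt{N\ln N/2}=(1+o(1))\rho_N^{-2}/\sqrt2.$$
For $1\le j\le k$, we have $\Pr[X=j-1]/\Pr[X=j]\le k/(N-k+1)$. Summing the geometric series,
$$c\rho_N<\Pr[X\le k]\le\Pr[X=k]\,\frac{N-k+1}{N-2k+1}.$$
Hence $m_{N,k}(2)\le2/(k\Pr[X=k])\le(2\sqrt2+o(1))\rho_N/c$. The same estimate holds for $m_{N-1,k-1}(2)$, because $\Pr[\mathrm{Bin}(N-1,\frac12)=k-1]=\frac{2k}N\Pr[X=k]$. ∎

**Proof of Theorem 3.3.** Suppose $\theta:=m_{n,k}(s)/(s-1)<1$. By (1), Lemma 3.1 applies with $a=g(s)/(s-1)$. It gives $r=(1-\theta)g(s)$ and $p^*\le\theta g(s)$. Whenever $S_{(k)}\ge s$, the quorum is met and the winner pays $v_{(2)}-p^*\ge(1-\theta)v_{(2)}$. By Harris and Bulow–Klemperer,
$$\mathsf{IntRev}\ge(1-\theta)\,H_{n,k}(s)\,(1-\tfrac1n)\,\mathsf{OptRev}.\tag{6}$$

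For the first claim, take $k=n$ and $1/s=1-\frac4{3n}$. Then $m_{n,n}(s)=s/n$, so $\theta=\frac34$. Also $H_{n,n}(s)=(1-\frac4{3n})^n\ge\frac19$, and (6) gives $\frac14\cdot\frac19\cdot\frac12=\frac1{72}$.

For the second, take $s=2$ and the $k$ of Lemma 3.2 with $c=2$. The loss in (6) is at most $1.5\rho_n+2\rho_n+1/n\le4\rho_n$. ∎

**Proof of Theorem 3.4.** A posted price $r$ induces the same $B$ as a second-price auction with reserve $r$ and earns no more, so consider the latter. Let $p$ be a best response, and put $x=p+r$ and $q=x^{-1-\varepsilon}$. Since $n\ge2$, the function $F^n$ is differentiable with derivative zero on $(-\infty,1]$. Hence $p>0$ and $x>1$. The first-order condition gives
$$x\ge p=\frac{x}{1+\varepsilon}\cdot\frac{1-(1-q)^n}{nq(1-q)^{n-1}}\ge\frac{x}{1+\varepsilon}\Big(1+\frac{(n-1)q}2\Big).$$
Thus $(n-1)q\le2\varepsilon$ and $r\le\varepsilon x$. It follows that
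$$\mathsf{IntRev}\le rnq+\mathbf E(v_{(2)}-x)^+\le\varepsilon xnq+\tbinom n2xq^2\le2\varepsilon\,xnq.$$
Without an intermediary, posting $x$ earns at least $x(nq-\binom n2q^2)\ge(1-\varepsilon)xnq$. This proves the first claim.

By the best-response characterization in [LRT+26], a first-moving seller earns $p\Pr[\phi(v_{(1)})\ge p]$. Here $\phi(v)=\frac\varepsilon{1+\varepsilon}v$, so this is $\frac\varepsilon{1+\varepsilon}$ times the revenue of some posted price without an intermediary. ∎

**Proof of Theorem 3.5.** Let $W$ be the group of $N$ bidders, with values $g(S_i)$. Choose $k$ from Lemma 3.2 with $c=2$, and apply Lemma 3.1 with $s=2$ and $a=g(2)$. This gives a reserve $r$ and a price $p^*$. That price is the unique best response to *any* auction that sells exactly when $k$ members of $W$ bid at least $r$. Since $\mathsf{OptRev}\ge g(2)/2$,
$$p^*\le3\rho_N\mathsf{OptRev},\qquad B(p^*)\ge1-2\rho_N.$$

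Extend each $\phi_i$ by $-\infty$ below its support, and by $\phi_i(v)=v$ at and above the top of its support. If the quorum is met, the *candidates* are the highest bidder in $W$ and every $i\notin W$ with $\phi_i(b_i+p^*)>p^*$. Sell to the candidate with the largest $\phi_i(b_i+p^*)$. This rule is monotone, never sells to a zero bid, and sells exactly when the quorum is met.

At price $p^*$, every candidate has $b_i+p^*=v_i$. No bidder can win with a value below her support: an outsider would not be a candidate, and a member of $W$ would not be its highest bidder. Let $Z$ be the largest virtual value among the members of $W$ and the outsiders with $\phi_i(v_i)>p^*$. It is nondecreasing in the values, so Myerson's identity and Harris give
$$\mathsf{IntRev}+p^*B(p^*)=\mathbf E[Z\,\mathbf 1_{\text{quorum}}]\ge B(p^*)\,\mathbf E[Z].$$

Fix $j\in W$, and define $Z_{-j}$ in the same way without bidder $j$. Since $\mathbf E\phi_j(v_j)=g(1)\ge0$, Jensen's inequality gives
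$$\mathbf E[Z]\ge\mathbf E[Z_{-j}^+]\ge\mathbf E\big[\max_{i\ne j}\phi_i(v_i)^+\big]-p^*\ge(1-\tfrac1N)\mathsf{OptRev}-p^*.$$
The last step uses symmetry: in each profile, deleting $j$ lowers the maximum for at most one $j\in W$. Therefore
$$\mathsf{IntRev}\ge(1-2\rho_N)(1-\tfrac1N)\mathsf{OptRev}-2p^*\ge(1-9\rho_N)\mathsf{OptRev}.\qquad∎$$

**Proof of Theorem 3.6.** Here $1/e\le\mathsf{OptRev}\le2$. Suppose $\Delta=\mathsf{OptRev}-\mathsf{IntRev}$ is below a small absolute constant at a best response $p$. From $\mathsf{IntRev}\le\sum_i\mathbf E(v_i-p)^+\le2e^{-p}$, we get $p\le2$.

Let $D(p')=\mathbf E[(1-Y(b))\mathbf 1_{b_1\ge2}]$ at price $p'$, so that $B(p')\ge e^{-2-p'}-D(p')$. Since $\phi_1(v)=v-1$, inequality (4) gives $\Delta\ge pB(p)+D(p)$. Hence $B(p)\ge e^{-4}-\Delta$ and $p=O(\Delta)$. The law of the bids is continuous in the price in total variation, so $B$ is continuous. The seller can therefore earn a positive amount, and $p>0$.

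Now compare the prices $10p$ and $p$. By memorylessness, the likelihood ratio of the bids depends only on which bids are positive. With $x_i=2^{i-1}p$, its second moment under price $p$ is
$$\prod_i\Big(1+\frac{e^{-x_i}(1-e^{-9x_i})^2}{1-e^{-x_i}}\Big)\le\exp\Big(81\sum_ix_ie^{-x_i}\Big)=O(1),$$
because $\sum_ix_ie^{-x_i}\le\sum_i\min(x_i,1/x_i)\le4$. By Cauchy–Schwarz, $D(10p)=O(\sqrt\Delta)$. So $B(10p)\ge e^{-2}-O(\sqrt\Delta)>\frac1{10}$, and the price $10p$ earns more than $p\ge pB(p)$. This is a contradiction. ∎

**Proof of Theorem 3.7.** Take $k$ from Lemma 3.2 with $c=2$. Put
$$\tilde H=H_{n-1,k-1},\qquad\theta=m_{n-1,k-1}(2),\qquad x=g(2),\qquad r=(1-\theta)x.$$
Call a menu *moderate* if $u(x)\ge r$. The function $u$ is convex with $u(0)=0$, so a moderate menu has $u(v)\ge(1-\theta)v$ for all $v\ge x$. The derivation of (6) then gives $\mathsf{IntRev}\ge(1-4\rho_n)\mathsf{OptRev}$. It suffices to show that every other menu is strictly worse for the seller than some moderate one.

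If the menu earns nothing, the posted price $\theta x$ is moderate and earns more. Otherwise there is $x'>x$ with $u(x')=r$, and the quorum is met exactly when $S_{(k)}\ge s'$, where $s'=1/\Pr[v\ge x']\in(2,\infty)$. By (1), $x'\le x+x(s'-2)$. Applying (5) to $\tilde H$,
$$\lambda:=\frac{x-r}{x'-r}\ge\frac{\theta}{\theta+s'-2}>\frac{\tilde H(s')}{\tilde H(2)}.$$

Replace each option $(\alpha,\beta)$ by $(\lambda\alpha+1-\lambda,\lambda\beta)$, and keep $(0,0)$ available. The new bid function is $v-\lambda(v-u(v))$. Since $v-u(v)$ is nondecreasing, the new bid at $x$ is at least $x-\lambda(x'-r)=r$. So the new menu is moderate. A winner who paid the seller $\beta(v)$ now pays $\lambda\beta(v)$, and under both menus the winner has the highest value.

Given $S_{(1)}=z$, the density of $S_{(k)}$ at $s$ is proportional to $-\tilde H'(s)\,((1-s/z)^+)^{k-2}$. The last factor is nonincreasing in $s$, so
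$$\Pr[S_{(k)}\ge s'\mid S_{(1)}=z]\le\frac{\tilde H(s')}{\tilde H(2)}\Pr[S_{(k)}\ge2\mid S_{(1)}=z].$$
Multiply by $\beta(g(z))$ and integrate. The old revenue, which is positive, is strictly less than $\lambda\,\mathbf E[\beta(v_{(1)})\mathbf 1_{S_{(k)}\ge2}]$. The new menu earns at least this amount. ∎

## C Missing Proofs in Section 4

Throughout, $\delta(p)=1-B(p)$.

**Proof of Lemma 4.4.** All implicit constants depend only on $\psi,K,\sigma_0,p_0$.

*Step 1: large prices.* For large $n$, condition (2) gives
$$\tau-\psi(0)\ge\mu(t)-\mu(p_0)\ge K\sigma_0p_0/2.$$
Since $\psi$ is bounded, a sale requires at least two positive bids. By (1) and concavity, $g(s)/s\le g(2)\le1$ for all $s$, so $\Pr[v\ge p]\le1/p$. Hence $B(p)\le n^2/p^2$. Thus $pB(p)\to0$ as $p\to\infty$, and a best response exists because $B$ is upper semicontinuous.

For $p\ge p_0$, Hoeffding's inequality gives $B(p)\le B(p_0)\le e^{-\Omega(n)}$. Taking the geometric mean of the two bounds, $pB(p)\le ne^{-\Omega(n)}$ for all $p\ge p_0$.

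*Step 2: locating the best response.* Let $w=A\sqrt{(\ln n)/n}=o(t)$, where $A$ is a large constant. By (2) and Hoeffding's inequality, $B(t-w)\ge1-1/n$ and $B(t+w)\le1/n$. The price $t-w$ therefore earns at least $t-2w$, while every price above $t+w$ earns $O(1/n)$. So every best response satisfies
$$t-2w\le p^*\le t+w,\qquad\delta(p^*)\le3w/t=n^{-1/4+o(1)}.\tag{7}$$

*Step 3: normal approximation.* Both $\mu$ and $\sigma$ are Lipschitz, with the same constant as $\psi$. For $|p-t|\le3w$ we therefore have $\sigma(p)=(1+o(1))\sigma(0)$ and
$$z(p):=\sqrt n\,\frac{\mu(p)-\mu(t)}{\sigma(p)}=O(\sqrt{\ln n}).$$
On this range, Cramér's theorem gives $\delta(p)=(1+o(1))\Phi(-z(p))$. By (7), $z^*:=z(p^*)\ge(1-o(1))\sqrt{(\ln n)/2}$.

*Step 4: a small price cut.* Fix $\xi>0$ and let $d=\xi t^2=o(w)$. By (2),
$$z(p^*-d)\ge z^*\frac{\sigma(p^*)}{\sigma(p^*-d)}+\frac{K\sigma(0)\,d\sqrt n}{\sigma(p^*-d)}\ge z^*+(1-o(1))Kd\sqrt n.$$
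The second inequality uses $\sigma(p^*)/\sigma(p^*-d)=1+O(d)$ and $z^*=o(\sqrt n)$.

For $z,x\ge0$ we have $\Phi(-z-x)\le e^{-zx}\Phi(-z)$. Since $t^{-2}=K\sqrt{n\ln n/2}$, we also have $z^*Kd\sqrt n\ge(1-o(1))\xi$. Therefore
$$\delta(p^*-d)\le(e^{-\xi}+o(1))\,\delta(p^*).$$
The cut is not profitable, so $p^*(\delta(p^*)-\delta(p^*-d))\le d$. With $p^*=(1+o(1))t$, this gives
$$\delta(p^*)\le(1+o(1))\,\frac{\xi}{1-e^{-\xi}}\,t.$$
Since $\xi>0$ was arbitrary, the lemma follows. ∎

**Proof of Theorem 4.2.** Both $h^2I$ and the loss are invariant under scaling, so take $h=1$. Log-concave densities are MHR, and hence regular. We have $1-o(1)\le\mathsf{OptRev}\le1$ and $\mathbf E\ell(v)=\int f'=0$.

*Upper bound.* The function $-\ell$ is nondecreasing inside the support. Truncating, extending and mollifying it gives bounded nondecreasing functions $\psi$, each with bounded first and second derivatives, that converge to $-\ell$ in $L^2(F)$. Integration by parts gives $\mathbf E\psi'(v)=-\mathbf E[\psi(v)\ell(v)]\to I$, while $\sigma(0)\to\sqrt I$.

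For any $K<\sqrt I$ we can therefore fix $\psi$ with $\mathbf E\psi'(v)>K\sigma(0)>0$. On $[0,p_0]$, the function $\mu$ decreases at rate at least $\mathbf E\psi'(v)-O(p_0+F(p_0))$. So (2) holds for small $p_0$. Apply (3) and let $K\uparrow\sqrt I$.

*Lower bound.* Fix $\eta\in(0,1)$, a truthful auction and a best response $p$. Write $\delta=\delta(p)$ and $\Delta=\mathsf{OptRev}-\mathsf{IntRev}$. We may assume $\Delta\le(32/I)^{1/4}\rho_n$. All estimates below are uniform over auctions.

Since $\mathbf E[\phi(v)\mid v\ge x]=x$ for $x$ inside the support, the event $\phi(v)\ge1-\eta$ has positive probability. So $\max_i\phi(v_i)\ge1-\eta$ except with probability $e^{-\Omega(n)}$, and (4) gives
$$\Delta\ge p(1-\delta)+(1-\eta)\delta-e^{-\Omega(n)}.\tag{8}$$
In particular, $p$ and $\delta$ are $O(\rho_n)$.

For every price $p'$,
$$B(p')=\int_{\mathbb R^n}Y(x^+)\prod_if(x_i+p')\,dx.$$
The product density lies in $W^{1,1}(\mathbb R^n)$, so its translates are continuously differentiable in $L^1$. Thus $B$ is continuously differentiable, with $B'=\mathbf E[Y(b)T]$ for $T=\sum_i\ell(v_i)$.

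As $B$ is continuous and $B(p)>0$, the seller can earn a positive amount, so $p>0$. The first-order condition and $\mathbf ET=0$ give, for every $u>0$,
$$1-\delta=p\,\mathbf E[(1-Y(b))T]\le p\delta u+p\,\mathbf E(T-u)^+.\tag{9}$$

Take $u=(1+\eta)\sqrt{In\ln n/2}$. We claim that $\mathbf E(T-u)^+=o(n^{1/4})$. Let $L=\sqrt n/\ln n$ and $T'=\sum_i\min(\ell(v_i),L)$. Because $\gamma>5/2$,
$$\mathbf E[T-T']\le nL^{1-\gamma}\,\mathbf E|\ell|^\gamma=o(n^{1/4}).$$
Put $\lambda=u/(nI)$, so that $\lambda L\to0$. Each summand of $T'$ is at most $L$, has mean at most $0$, and has second moment at most $I$. Taylor's theorem then gives $\mathbf Ee^{\lambda T'}\le\exp(nI\lambda^2e^{\lambda L}/2)$. Hence
$$\mathbf E(T'-u)^+\le\lambda^{-1}\mathbf Ee^{\lambda(T'-u)}\le O(\sqrt n)\,n^{-(1+\eta)^2/4+o(1)}=o(n^{1/4}),$$
which proves the claim.

Since $p=O(\rho_n)$, inequality (9) now gives $p\delta\ge(1-o(1))/u$. Therefore
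$$p+\delta\ge2\sqrt{p\delta}\ge(1-o(1))(1+\eta)^{-1/2}(32/I)^{1/4}\rho_n.$$
Substitute this in (8), use $\mathsf{OptRev}\le1$, and let $\eta\downarrow0$. ∎

**Proof of Theorem 4.1.** *Lower bound.* The density $2\sin^2(\pi v)$ on $[0,1]$ is log-concave and absolutely continuous on $\mathbb R$. Its score $\ell(v)=2\pi\cot(\pi v)$ has finite moments of every positive order below $3$, and $I=8\pi^2\int_0^1\cos^2(\pi v)\,dv=4\pi^2$. Apply Theorem 4.2.

*Upper bound.* Fix $0<K<2\pi$ and $\omega\in(K/2,\pi)$. Let $\eta\in(0,\frac12)$ be a small constant depending only on $K$ and $\omega$. Given a regular $F$, rescale values so that $g(1/\eta)=1$. Then $g(2)\le1$, and $\mathsf{OptRev}\ge1-(1-\eta)^n$ by posting the price $1$.

*Case 1: $g'(2)<\frac1{48}$.* Use the quorum auction of Lemma 3.1 with $s=2$, $a=\min(g(2),\frac1{48})$, and $k$ from Lemma 3.2 with $c=\frac14$. We have $a\ge g'(2)$ by (1), and $r>0$ because $m_{n,k}(2)\le12\rho_n<1$ for large $n$. Then $p^*\le\rho_n/4$ and $\delta(p^*)\le\rho_n/4$. By Lemma 4.3, the loss is at most $(\frac12+o(1))\rho_n$, and $\frac12<(8/\pi^2)^{1/4}$.

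*Case 2: $g'(2)\ge\frac1{48}$.* We verify the hypotheses of Lemma 4.4 for
$$\psi(b)=\tan\big(\omega(\min(b,1)-\tfrac12)\big),\qquad p_0=\eta^2.$$

By concavity, $g(2)-g(\frac32)\ge\frac1{96}$. The events $v\le g(\frac32)$ and $v\ge g(2)$ have probabilities at least $\frac13$ and $\frac12$, and $\psi'\ge\omega$ on $(0,1)$. Hence $\sigma(0)^2\ge\frac16(\omega/96)^2$, a constant independent of $F$.

Concavity also gives $g(1+\eta)>\eta^2$, so $\Pr[v\le\eta^2]\le\eta$. Since $\Pr[v>1]\le\eta$, we have $\eta^2<v\le1$ with probability at least $1-2\eta$. For such $v$ and $0<p\le p_0$,
$$\psi'(v-p)\ge\omega(1+\psi(v)^2)-O_\omega(\eta^2).$$
The remaining values contribute nonnegatively to $\mu(p)-\mu(p')$, because $\psi$ is nondecreasing. So for $0\le p<p'\le p_0$ and $\eta$ small enough,
$$\frac{\mu(p)-\mu(p')}{p'-p}\ge\omega\big(1+\mathbf E\psi(v)^2\big)-O_\omega(\eta)\ge\frac K2\big(1+\sigma(0)^2\big)\ge K\sigma(0).$$
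This is (2). By (3), the loss is at most $((32/K^2)^{1/4}+o(1))\rho_n$.

In both cases the auction is deterministic, the bound holds at every best response, and the error term is uniform in $F$. Letting $K\uparrow2\pi$ gives the constant $(8/\pi^2)^{1/4}$. ∎
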